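# Controlling the extrapolation error of extreme quantile estimators without a tail model, on average over the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees on the estimation of a quantile of order $p_n\le 1/n$ usually rest on regular variation conditions. We show that these conditions can be dropped when performance is averaged over the sample sizes $n\le N$ with weights $1/n$. The observations are only assumed to be i.i.d. and positive, with a finite moment of some order, and $np_n$ is non-increasing. Let $\delta_N=\log((\log N)^6/(Np_N))/\log N$.

First, one estimator matches the best of $M$ arbitrary estimators, in truncated relative error, up to $O(\sqrt{\delta_N\log M})$. This rate is minimax for the usual orders $p_n\le1/(n\log n)$. When $\log(1/p_n)/\log n\to\tau<\infty$, the better of the Exponential Tail and Weissman estimators, based on $n^{o(1)}$ exceedances, can be matched over the whole Gumbel domain if and only if $\tau=1$. Second, when $\delta_N=o((\log\log N)^{-2})$, any estimator can be given error bars with at least the nominal average coverage. For symmetric estimators they are asymptotically exact, without averaging, if the error has a regular limit law at a logarithmic rate. For general $\tau$, the supremum of the average confidence levels that can be guaranteed, by bounds of the correct order on exponential tails, is $1/\tau$. Third, any model can be extrapolated at almost all sample sizes as soon as its metric entropy is small compared with the inverse of the relative extrapolation range.

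**Keywords:** Extrapolation error, Extreme quantiles, Aggregation, Confidence intervals, Metric entropy.

**AMS subject classification:** 62G32, 62G20, 62G15, 62C20.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent with distribution function $F$, let $q(p)=\inf\{x:1-F(x)\le p\}$, and write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics. Two classical estimators of an extreme quantile $q(p_n)$ are the Exponential Tail (ET) estimator [7] and Weissman estimator [23]:
$$\hat q_{\rm ET}=X_{n-k+1,n}+\hat\sigma_n\log\frac{k}{np_n},\qquad \hat q_{\rm W}=X_{n-k+1,n}\Big(\frac{k}{np_n}\Big)^{\hat\gamma_n}.$$
Here $k=k_n$, and $\hat\sigma_n$, $\hat\gamma_n$ are the means over $1\le i\le k$ of $X_{n-i+1,n}-X_{n-k+1,n}$ and of $\log(X_{n-i+1,n}/X_{n-k+1,n})$.

Albert, Dutfoy and Girard [1] identify the deterministic part of the error of these estimators with a Taylor remainder. Its size depends on the curvature of the tail and on the relative range $\delta(n)=\log(k/(np_n))/\log(1/p_n)$. Each method beats the other on some part of the Gumbel maximum domain of attraction, MDA(Gumbel). Their analysis raises three questions. Can the data select the better method, or a compromise between the two [1, Section 4]? Can the extrapolation error be assessed from the data [1, Section 6]? What determines how far one may extrapolate?

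The available answers assume that the tail is regular beyond the sample. Data-driven tuning [15, 18] and bias-aware confidence intervals [21] use second order conditions, and far extrapolation uses the log-generalized Weibull model [11, 12]. Without such assumptions the known results are negative: scores cannot assess tail properties [6], and comparing two tail forecasts requires observed exceedances [9]. The obstacle is of the kind described in [3]. Two distributions which agree below $q(\varepsilon/n)$ produce the same sample with probability $1-\varepsilon$, yet their quantiles of order $p_n\ll1/n$ may be far apart. No useful guarantee can therefore hold uniformly in $F$ at a prescribed sample size.

We show that a given distribution cannot create this obstacle at all sample sizes without being noticed. An extrapolation made from $m$ observations can be checked against an empirical quantile once the sample size somewhat exceeds $1/p_m$. On the time scale $\log n$, extrapolation is thus prediction with delayed feedback, and the range $\delta(n)$ of [1] is essentially the fraction of past predictions which cannot yet be checked. This leads to answers to the three questions which need no domain of attraction and no smoothness. The price is that, for general $F$, they concern averages over the sample size.

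The closest earlier idea is to test a method on subsamples, at levels which the full sample can reach. It is used by Hall and Weissman [18] for Pareto-type tails, and by Gandy, Jana and Veraart [16] to score competing estimators. Subsampling at an unknown rate is studied in [4]. Logarithmic averages are familiar from almost sure limit theorems for maxima [14]. Our algorithms are borrowed from sequential prediction: exponential weights [8], their analysis under delay [19, 22], and the adjustment of an interval by its cumulated miscoverage [2, 17]. Those works assume that each outcome is eventually observed, whereas $q(p_m)$ never is. To our knowledge, the reduction in Proposition 1, the resulting model-free guarantees beyond the sample, and the corresponding limits are new.

Section 2 introduces the criterion and the reduction. Sections 3, 4 and 5 address the three questions in turn. The proofs are in Section 6 and rely on three lemmas given in the Appendix.

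## 2 Theoretical framework

All sequences are indexed by $n\ge3$. Let $y_n=\log(1/p_n)$ and $\psi(s)=\log q(e^{-s})$. We work under the following assumptions.

**(A1)** The sequence $np_n$ is non-increasing, with values in $(0,1]$.

**(A2)** $F(0)=0$ and $|\psi(s)|\le\Gamma s$ for all $s\ge1$.

**(A3)** $(\lambda_n)$ is a non-decreasing sequence with $\lambda_n\ge1$.

For positive observations, **(A2)** holds for some $\Gamma$ if and only if a moment of some positive order is finite. This includes all three domains of attraction, and $F$ may have atoms and gaps. Real-valued data with a positive endpoint may be replaced by $\max(X_i,x_0)$ for a small $x_0>0$. No procedure below uses $\Gamma$. The sequence in **(A3)** is chosen by the user: $1/\lambda_n$ is the resolution at which errors are measured.

Estimators are positive and may be randomized. The error of $\hat q_n$ is
$$e_n=\log(q(p_n)/\hat q_n),$$
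so that its relative error is $1-\exp(-e_n)$. It contains both the estimation error and the extrapolation error. Losses are $\lambda_n$-Lipschitz functions $L_n:\mathbb R\to[0,1]$ of $e_n$. The basic example is $L^\circ(u)=\min(1,|u|)$, with $\lambda_n=1$. Performance is measured by
$$\operatorname{Av}_N(u_n)=\frac1{\log N}\sum_{n=3}^N\frac{u_n}{n}.$$
These weights give equal importance to each doubling of the sample. For continuous $F$, $1/n$ is also the probability that $X_n$ is a record. For symmetric estimators, the expected criterion is thus asymptotically the mean loss per record.

Let $Q_n(p)=X_{n-\lfloor np\rfloor,n}$ and
$$b_n=\lambda_n\log n,\qquad V_n=\{m\ge3:\ np_m\ge b_n^6\},\qquad d_n=\log\frac{b_n^6}{np_n},\qquad \delta_n=\frac{d_n}{\log n}.$$
The set $V_n\subset[3,n)$ collects the past sample sizes whose target can be checked at time $n$. The sequence $d_n$ is positive and non-decreasing. When $\delta_n\to0$, it is equivalent to the range $\delta(n)$ of [1] with $k=b_n^6$. Below, $C(\Gamma)$ denotes constants which depend on $\Gamma$ only.

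**Proposition 1 (Accuracy of backtests)** *Suppose **(A1)**–**(A3)** hold. There are events $\Omega_n$ with $\sum_nP(\Omega_n^c)\le C(\Gamma)$ on which*
$$\sum_{m\in V_n}\frac1m\min\Big(1,\lambda_n\Big|\log\frac{Q_n(p_m)}{q(p_m)}\Big|\Big)\le3\log b_n.\tag{1}$$
*Moreover, on $\Omega_n$, for all $\beta\in[0,1]$ and all $\lambda_n$-Lipschitz functions $G_m:\mathbb R\to[-\beta,1-\beta]$,*
$$\Big|\sum_{m\in V_n}\frac{G_m(\log Q_n(p_m))}m-\sum_{m=3}^n\frac{G_m(\log q(p_m))}m\Big|\le2d_n.\tag{2}$$

The functions $G_m$ may depend on the data. The average past loss of every estimator is therefore known to within $2\delta_n$, simultaneously over all estimators.

Now consider a finite or countable family of candidate estimators $\hat q_{j,n}$, with errors $e_{j,n}$ and prior probabilities $\pi_j>0$. Given a positive non-increasing sequence $(\eta_n)$, put
$$\hat S_{j,n}=\sum_{m\in V_n}\frac1mL_m\Big(\log\frac{Q_n(p_m)}{\hat q_{j,m}}\Big),\qquad \hat w_{j,n}=\frac{\pi_j\exp(-\eta_n\hat S_{j,n})}{\sum_i\pi_i\exp(-\eta_n\hat S_{i,n})}.\tag{3}$$
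The *selected estimator* equals $\hat q_{j,n}$ with probability $\hat w_{j,n}$, the draws being independent given the data. Its error is denoted by $e_n^*$.

**Proposition 2 (Cumulated loss of the selected estimator)** *Suppose **(A1)**–**(A3)** hold. There is a random variable $Z\ge0$ with $EZ\le C(\Gamma)$ such that, for all $j$ and $N$,*
$$\sum_{n=3}^N\frac{L_n(e_n^*)}n\le\sum_{n=3}^N\frac{L_n(e_{j,n})}n+\frac{\log(1/\pi_j)}{\eta_N}+4\sum_{n=3}^N\frac{\eta_nd_n}n+Z.\tag{4}$$
*If $\eta_n=1/(4d_n)$, then also*
$$\sum_{n=3}^N\frac{L_n(e_n^*)}n\le \mathrm e\,\Big(\sum_{n=3}^N\frac{L_n(e_{j,n})}n+4d_N\log\frac1{\pi_j}\Big)+Z.\tag{5}$$

## 3 Application to the choice of an extrapolation method

Let $h_N$ be the value of $\log(1/(np_n))$ at $n=\lceil\sqrt N\rceil$.

**Theorem 1 (Cost of selection)** *Suppose **(A1)** holds.*

(i) *Assume **(A2)**, **(A3)** and take $\eta_n=a/\sqrt{d_n\log n}$ with $a>0$. Then, for all $j$ and $N$,*
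$$\operatorname{Av}_N(L_n(e_n^*))\le\operatorname{Av}_N(L_n(e_{j,n}))+\Big(8a+\frac{\log(1/\pi_j)}a\Big)\sqrt{\delta_N}+\frac Z{\log N}.$$
*For $M\ge2$ candidates, $\pi_j=1/M$ and $a^2=(\log M)/8$, the middle term is at most $6\sqrt{\delta_N\log M}$.*

(ii) *Assume $p_n\le1/(n\log n)$ ultimately. For all large $N$ and all $M\ge2$, there are $M$ deterministic candidates with the following property. For every estimator, some $F\in{\rm MDA(Gumbel)}$ satisfying **(A2)** with $\Gamma=1$ gives*
$$E\operatorname{Av}_N(L^\circ(e_n))-\min_j\operatorname{Av}_N(L^\circ(e_{j,n}))\ge c\min\Big(1,\sqrt{\frac{h_N\log M}{\log N}}\Big),$$
*where $c>0$ is an absolute constant.*

The two bounds match when $h_N$ and $d_N$ have the same order. With $\lambda_n=1$, this is the case for $p_n=n^{-1}(\log n)^{-x}$ with $x\ge1$, for $p_n=n^{-1}\exp(-(\log n)^x)$ with $0<x<1$, and for $p_n=n^{-\tau}$ with $\tau>1$.

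The candidates in (i) are arbitrary. They may include ET, Weissman and log-generalized Weibull estimators, countably many threshold rules, and all compromises $\hat q_{\rm ET}^{\,1-x}\hat q_{\rm W}^{\,x}$ with $x$ rational.

**Remark 1** The errors listed in [1, Table 2] tend to zero at logarithmic rates, and Theorem 1 also applies at that scale. Take $p_n=1/(n\log n)$, $\lambda_n=2(\log n)^x$ with $x>0$, and
$$L_n(u)=\frac{\log(1+\lambda_nL^\circ(u))}{\log(1+\lambda_n)}.$$
Consider the ratios $(\lambda_n^{-1}+L^\circ(e_n^*))/(\lambda_n^{-1}+L^\circ(e_{j,n}))$. By (i), their geometric mean with weights $1/(n\log(1+\lambda_n))$ is almost surely at most $1+o(1)$. In this sense the best rate and its constant are both recovered, down to the resolution $1/\lambda_n$.

**Remark 2** No averaging is needed when there is a clear winner. Suppose that there are finitely many candidates, that $\delta_n$ is bounded, and that $\operatorname{Av}_N(L_n(e_{j,n})-L_n(e_{1,n}))/\sqrt{\delta_N}\to\infty$ almost surely for all $j\ne1$. Then (2) and (3) give $\hat w_{1,n}\to1$ almost surely.

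The lower bound in Theorem 1 uses artificial candidates and a distribution which depends on $N$. The next result shows that the same threshold appears for the two estimators of [1] and a fixed distribution.

**Theorem 2 (Necessary and sufficient condition for matching ET and Weissman estimators)** *Suppose **(A1)** holds, $y_n/\log n\to\tau\in[1,\infty)$, $k_n\to\infty$ and $\log k_n=o(\log n)$. There is an estimator such that*
$$\limsup_{N\to\infty}\Big\{E\operatorname{Av}_N(L^\circ(e_n))-\min_{j\in\{\rm ET,W\}}E\operatorname{Av}_N(L^\circ(e_{j,n}))\Big\}\le0\tag{6}$$
*for every $F\in{\rm MDA(Gumbel)}$ with $F(0)=0$ if and only if $\tau=1$.*

Here $\tau=1$ is exactly the condition $\delta(n)\to0$ of [1]. In [1], it characterizes the consistency of two particular approximations on certain Weibull tail-distributions. Theorem 2 shows that it is also a limit for all statistical procedures.

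## 4 Application to the estimation of the extrapolation error

Fix an estimator $\hat q_n$ and a level $\beta\in(0,1)$. Take $\lambda_n=\exp((\log\log n)^2)$ and assume:

**(A4)** $g$ is a positive $C^1$ function such that $0\le tg'(t)\le g(t)$ ultimately, $g(t)\log t=o(t)$ and $d_n=o(g(\log n))$.

One may take $g(t)=\sqrt t$ for $p_n=1/(n\log n)$. One may take $g(t)=t/(\log t)^2$ whenever $\log(1/(np_n))=o(\log n/(\log\log n)^2)$.

We truncate $\hat q_n$ so that $|\log\hat q_n|\le(\log n)^2$. For large $n$ this can only reduce $|e_n|$. Define recursively
$$\hat S_n=\sum_{m\in V_n}\frac1m\Big\{L_m\Big(\log\frac{Q_n(p_m)}{\hat q_m}\Big)-\beta\Big\},\qquad v_n=\frac{\hat S_n}{g(\log n)},$$
where now $L_m(u)=\min(1,\lambda_m(|u|-\exp v_m)_+)$. The proposed error bar is
$$\hat r_n=\exp(v_n)+1/\lambda_n,$$
and the interval for $q(p_n)$ is $[\hat q_n\exp(-\hat r_n),\hat q_n\exp(\hat r_n)]$.

**Theorem 3 (Error bars including the extrapolation error)** *Suppose **(A1)**, **(A2)** and **(A4)** hold.*

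(i) *Almost surely,*
$$\operatorname{Av}_N(\mathbb I\{|e_n|>\hat r_n\})\le\beta+O\Big(\frac{g(\log N)\log\log N}{\log N}\Big)=\beta+o(1).$$

*Assume further that $\hat q_n$ is a symmetric function of $X_1,\dots,X_n$. Let $r_n=R(\log n)$, where $R$ is any regularly varying function.*

(ii) *If $\limsup P(|e_n|>r_n)<\beta$, then $\hat r_n\le(1+o_P(1))r_n$. If $\liminf P(|e_n|>r_n)>\beta$, then $\hat r_n\ge(1-o_P(1))r_n$.*

(iii) *Suppose that $|e_n|/r_n$ converges to a law with a unique $(1-\beta)$-quantile $z>0$. Then $\hat r_n/r_n\to z$ in probability. If $z$ is not an atom of this law, then $P(|e_n|\le\hat r_n)\to1-\beta$.*

Part (i) alone could be obtained with uselessly wide intervals. Part (ii) excludes this, and neither (ii) nor (iii) involves averaging. The rate $r_n$ and the limit law are unknown to the procedure, and the bias need not be negligible.

In particular, suppose that the extrapolation error $\varepsilon_n$ dominates the estimation error, so that $e_n/\varepsilon_n\to1$ in probability. If $|\varepsilon_n|$ is regularly varying in $\log n$, as for the non-zero equivalents in [1, Table 2], then $\hat r_n/|\varepsilon_n|\to1$ in probability. This gives a consistent estimator of the size of the error considered in [1, Section 6], without estimating any tail parameter.

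For farther extrapolation, a definite amount of confidence is lost. Let $\mathcal E$ be the set of distributions on $(0,\infty)$ for which $q(p)/\log(1/p)$ is constant for small $p$.

**Theorem 4 (Largest confidence level)** *Suppose **(A1)** holds and $y_n/\log n\to\tau\in[1,\infty)$. Let $U_n>0$ be statistics based on $X_1,\dots,X_n$.*

(i) *If $U_n/q(p_n)=O_P(1)$ for every distribution in $\mathcal E$, then some $F\in{\rm MDA(Gumbel)}$ with $F(0)=0$ gives*
$$\liminf_{N\to\infty}\operatorname{Av}_N\big(P(q(p_n)\le U_n)\big)\le1/\tau.$$

(ii) *For every $\varepsilon\in(0,1)$ there are finite statistics $U_n'$ such that, for every $F$ satisfying **(A2)**, almost surely,*
$$\liminf_{N\to\infty}\operatorname{Av}_N(\mathbb I\{q(p_n)\le U_n'\})\ge(1-\varepsilon)/\tau.$$
*Moreover, almost surely on the event $\{\operatorname{Av}_N(\mathbb I\{q(p_n)>U_n\})\to0\}$, one has $U_n'=\exp(\varepsilon)U_n$ for all large $n$.*

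The bound $U_n'$ falls back on a crude value when the backtest of $U_n$ fails. Applying (ii) to $U_n=2\tau X_{n,n}$ shows that the constant $1/\tau$ in (i) is exact. Among bounds which have the correct order on exponential tails, an average confidence $1-\beta$ can thus be guaranteed at $p_n=n^{-\tau}$ if $\tau<1/(1-\beta)$, and cannot if $\tau>1/(1-\beta)$.

## 5 Application to the extrapolation range of a model

Let $\mathcal F$ be a set of distributions, each satisfying **(A2)**, and let $(r_n)$ be a non-increasing sequence of tolerances in $(0,1]$. Let $\mathcal H(N)\ge1$ be non-decreasing and tend to infinity. We say that $\mathcal F$ has *entropy at most $\mathcal H$* if, for each $N$, there is a list of at most $\exp\mathcal H(N)$ real sequences such that every $F\in\mathcal F$ satisfies $|\log q(p_n)-a_n|\le r_n$, $3\le n\le N$, for some $(a_n)$ in the list. In this section $\lambda_n=1/r_n$.

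**Theorem 5 (Entropy and extrapolation range)** *Suppose **(A1)** holds.*

(i) *If $\mathcal F$ has entropy at most $\mathcal H$, there is an estimator such that, for all $F\in\mathcal F$ and all $N$,*
$$\operatorname{Av}_N(\mathbb I\{|e_n|>2r_n\})\le44\,\delta_N\mathcal H(N)+Z/\log N,\qquad EZ\le C(\Gamma).$$
*In particular, if $\delta_N\mathcal H(N)\to0$, then almost surely $|e_n|\le2r_n$ outside a set of sample sizes of logarithmic density zero.*

(ii) *Assume $p_n\le1/(n\log n)$ ultimately. For all large $N$ and all $H\ge1$, there is a set of at most $\exp H$ distributions in ${\rm MDA(Gumbel)}$, satisfying **(A2)** with $\Gamma=1$, on which every estimator has*
$$\max_FE\operatorname{Av}_N(\mathbb I\{|e_n|>2r_n\})\ge c\min(1,Hh_N/\log N),$$
*where $c>0$ is an absolute constant.*

The balance $\delta\,\mathcal H\asymp1$ thus plays a role similar to that of the equation $n\varepsilon^2\asymp\mathcal H(\varepsilon)$ in density estimation [24]. It is sharp in the worst case over models of a given size, although a particular model may allow more. We give two examples, both with $y_N=O(\log N)$.

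- **Smooth tails.** Let $\mathcal F$ be defined by $|\psi^{(i)}(s)|\le\Gamma s^{\theta-i}$ for $s\ge1$ and $0\le i\le \nu$, where $\nu\ge1$ and $0<\theta\le1$. Applying the entropy bound for $C^\nu$ balls [20] on dyadic intervals gives $\mathcal H(N)=O(((\log N)^\theta/r_N)^{1/\nu})$. The condition becomes $\delta_N^\nu(\log N)^\theta=o(r_N)$. For $\nu=2$, the left-hand side has the order of the Taylor remainder found in [1, Theorem 4(iii)] for log-Weibull tails.

- **Oscillating tails.** Let $\psi$ be the sum of a linear function and a fixed number of unknown periodic functions. Assume that the slope, the suprema, the Lipschitz constants, the periods and their inverses are bounded. Such distributions are in general outside every domain of attraction. For a fixed tolerance, discretizing these ingredients gives $\mathcal H(N)=O(\log\log N)$. Theorem 5 then applies as soon as $\delta_N\log\log N\to0$.

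## 6 Proofs of main results

We write $X_i=\exp\psi(E_i)$, where the $E_i$ are independent standard exponential variables. If two functions $\psi$ agree on $(0,s]$, the corresponding $n$-samples coincide with probability at least
$$1-n\exp(-s).\tag{7}$$
We also use repeatedly that $y_n-\log n$ is non-negative and non-decreasing, by **(A1)**.

**Proof of Proposition 1.** Let $\varepsilon=b_n^{-2}$. Put $\Omega_n=\emptyset$ for $n<n_0$, where $n_0$ is large and depends only on $\Gamma$. For $n\ge n_0$, put
$$\Omega_n=\{|E_{n-\lfloor np_m\rfloor,n}-y_m|\le\varepsilon\ \text{ for all }m\in V_n\}.$$
The number of $E_i$, $i\le n$, above $y_m\pm\varepsilon$ is binomial with mean $np_m\exp(\mp\varepsilon)$. Since $np_m\varepsilon^2\ge b_n^2\ge(\log n)^2$ for $m\in V_n$, Chernoff's inequality gives $P(\Omega_n^c)\le2n\exp(-c(\log n)^2)$ with an absolute $c>0$. This is summable.

The terms of (1) with $m<1/\varepsilon$ contribute at most $2\log b_n$. On $\Omega_n$, each remaining term is at most
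$$\lambda_n\{\psi(y_m+\varepsilon)-\psi(y_m-\varepsilon)\}/m.$$
For these $m$, one has $2\log b_n\le y_m\le\log n-6\log b_n$, so the intervals $[y_m-\varepsilon,y_m+\varepsilon]$ lie in $[1,\log n]$. The indices whose interval contains a given point form a range $m_1\le m\le m_2$ with $\log(m_2/m_1)\le y_{m_2}-y_{m_1}\le2\varepsilon$. Their total weight $\sum1/m$ is at most $1/m_1+2\varepsilon\le3\varepsilon$. Since $\psi$ is non-decreasing, the remaining terms sum to at most
$$3\varepsilon\lambda_n\{\psi(\log n)-\psi(1)\}\le6\Gamma/b_n\le\log b_n.$$
This proves (1).

If $m\le n$ and $m\notin V_n$, then $b_n^6/n>p_m\ge np_n/m$, that is, $m>n\exp(-d_n)$. These indices have total weight at most $d_n+1/3$. The left-hand side of (2) is therefore at most $3\log b_n+d_n+1/3$. This is at most $2d_n$ because $d_n\ge6\log b_n$. ∎

**Proof of Proposition 2.** Let $\ell_{j,n}=L_n(e_{j,n})$ and $S_{j,n}=\sum_{m=3}^n\ell_{j,m}/m$. Define $w_{j,n}$ as in (3), with $S_{j,n}$ in place of $\hat S_{j,n}$. Put
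$$\mu_n=\sum_jw_{j,n}\ell_{j,n},\qquad\hat\mu_n=\sum_j\hat w_{j,n}\ell_{j,n},\qquad\Phi_n(\eta)=-\frac1\eta\log\sum_j\pi_j\exp(-\eta S_{j,n}),$$
with $\Phi_2=0$. By Jensen's inequality,
$$\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)=\frac1{\eta_n}\log\sum_jw_{j,n}\exp(\eta_n\ell_{j,n}/n)\ge\frac{\mu_n}n.$$
Monotonicity of power means gives $\Phi_{n-1}(\eta_n)\ge\Phi_{n-1}(\eta_{n-1})$. Summing over $n$,
$$\sum_{n=3}^N\frac{\mu_n}n\le\Phi_N(\eta_N)\le S_{j,N}+\frac{\log(1/\pi_j)}{\eta_N}.\tag{8}$$

On $\Omega_n$, (2) yields $|\hat S_{j,n}-S_{j,n}|\le2d_n$ for all $j$. Hence $\hat w_{j,n}\le\exp(4\eta_nd_n)w_{j,n}$ and $\hat\mu_n\le\exp(4\eta_nd_n)\mu_n$. Since $\hat\mu_n\le1$, this also gives $\hat\mu_n\le\mu_n+4\eta_nd_n$. Together with (8), these two inequalities prove (5) and (4) with
$$Z=\sum_{n\ge3}\frac{\mathbb I\{\Omega_n^c\}}n+\sup_N\Big|\sum_{n=3}^N\frac{L_n(e_n^*)-\hat\mu_n}n\Big|.$$
Given the data, the terms of the last sum are independent and centered, with variances at most $n^{-2}$. Doob's inequality and Proposition 1 give $EZ\le C(\Gamma)$. ∎

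**Proof of Theorem 1.** (i) Apply (4), use
$$\sum_{n=3}^N\frac{\eta_nd_n}n\le a\sqrt{d_N}\sum_{n=3}^N\frac1{n\sqrt{\log n}}\le2a\sqrt{d_N\log N},$$
and divide by $\log N$.

(ii) Use Lemma 1 and its notation with $\rho=1$. Draw $\sigma$ uniformly in $\{0,1\}^B$ and let $W_i=\sum_n\omega_i(n)/n$. Then $W_i\ge h/12$ and $\sum_iW_i\le T$. Note that $L^\circ(u)+L^\circ(u+\omega)\ge\omega$ for $\omega\in[0,1]$. Pairing the values of $\sigma$ which differ only at $i$ and using Lemma 1(c), we see that every estimator satisfies
$$E\sum_{n=3}^N\frac{L^\circ(e_n)}n\ge\frac12\sum_iW_i-2T^{1/4},$$
where the expectation includes $\sigma$.

Let $K=\min(B,\lfloor\log_2M\rfloor)$. Split $\{1,\dots,B\}$ into $K$ groups, each of size at least $B/(2K)$. Take as candidates the quantile sequences of the $2^K$ distributions $F_{\sigma'}$ for which $\sigma'$ is constant on each group, with repetitions if $2^K<M$.

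The cumulated loss of candidate $\sigma'$ is $\sum_iW_i\mathbb I\{\sigma_i'\ne\sigma_i\}$. On a given group, the better of the two constant choices has loss $\frac12\sum W_i-\frac12|\sum(-1)^{\sigma_i}W_i|$. By Khintchine's inequality, the expected loss of the best candidate is therefore at most
$$\frac12\sum_iW_i-\frac K{2\sqrt2}\cdot\frac h{12}\sqrt{\frac B{2K}}=\frac12\sum_iW_i-\frac{h\sqrt{KB}}{48}.$$
Since $B\ge T/h$, we have $h\sqrt{KB}\ge\min(T,\sqrt{hT\lfloor\log_2M\rfloor})\ge\sqrt T$. The term $2T^{1/4}$ is thus negligible. Divide by $T$ and choose the least favorable $\sigma$. ∎

**Proof of Theorem 2.** If $\tau=1$, then $\delta_N\to0$ with $\lambda_n=1$, and (6) follows from Theorem 1(i).

Let $\tau>1$ and fix an estimator. Denote by $D_F(N)$ the expression in braces in (6). We use the class $\mathcal G$ and the steps of Lemma 2, with $\psi_0(s)=\log\log(s+\mathrm e)$. We show that any $G\in\mathcal G$ can be continued, arbitrarily far in its tail, so that $D_F(N)$ exceeds a positive constant depending only on $\tau$.

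*Three continuations.* Put $\kappa=(\log\tau)/2$ and $c_1=L^\circ(\tau-1-\log\tau)>0$. Choose $\zeta\in(0,\kappa)$ so small that
$$2c_2:=c_1(\kappa-\zeta)/2-\zeta>0.$$
Let $f$ be non-decreasing and $C^2$ on $[0,1+\kappa]$, with $f=0$ on $[0,1]$ and $f'=1$ on $I=[1+\zeta,1+\kappa]$. Extend it to two steps $f_1,f_2$ such that, for $u\in I$,
$$f_1(\tau u)=f(u)+\log(1+(\tau-1)u),\qquad f_2(\tau u)=f(u)+(\tau-1)u.\tag{9}$$
This is possible because $1+\kappa<\tau$, and both right-hand sides have positive derivatives and are at least $f(1+\zeta)+\log\tau>f(1+\kappa)$. Let $f_0=0$. For $i=0,1,2$, define $F_i$ by $\psi=\psi_G+f_i(\cdot/T)$.

*Behavior of the two estimators.* Let $T\to\infty$ and $\log n/T\to u\in(0,1+\kappa)$. The variables $E_{n-k+1,n}$ and $E_{n,n}$ are both $uT+o_P(T)$. Between them, uniformly and in probability, $\psi-\psi_G(T)\to f_i(u)$ and $T\psi'\to f_i'(u)$. Also, the mean of $E_{n-l+1,n}-E_{n-k+1,n}$ over $l\le k$ tends to one in probability.

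By the mean value theorem, $T\hat\gamma_n$ and $T\hat\sigma_n/X_{n-k+1,n}$ thus tend to $f_i'(u)$. Since $\log(k/(np_n))/T\to(\tau-1)u$, we obtain under $F_i$, in probability,
$$\begin{aligned}\log\hat q_{\rm ET}-\psi_G(T)&\to f_i(u)+\log(1+(\tau-1)uf_i'(u)),\\ \log\hat q_{\rm W}-\psi_G(T)&\to f_i(u)+(\tau-1)uf_i'(u),\\ \log q(p_n)-\psi_G(T)&\to f_i(\tau u).\end{aligned}\tag{10}$$
Losses are bounded, so such limits may be integrated with respect to the weights $1/(nT)$.

*Comparison.* Let
$$x_T=\frac1T\sum_{3\le n\le\exp T}\frac1nE_{F_0}L^\circ(\log\hat q_n-\psi_G(T)).$$
By (10), $D_{F_0}(\lfloor\exp T\rfloor)=x_T+o(1)$. We now compare $\hat q_n$ with $\hat q_{\rm ET}$ under $F_1$, and with $\hat q_{\rm W}$ under $F_2$. There are three ranges of $u$.

- For $u<1$, the sample coincides with the one from $F_0$ with probability tending to one, by (7). The competitor has limiting loss $L^\circ(f_i(\tau u))$. By subadditivity of $L^\circ$, this range contributes at least $-x_T-o(1)$ to each difference of cumulated risks divided by $T$.

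- The range $1\le u\le1+\zeta$ contributes at least $-\zeta-o(1)$ to each difference.

- For $u$ in the interior of $I$, the competitor has limiting loss zero, by (9) and (10). The samples from $F_1$ and $F_2$ coincide with probability tending to one. The two risks of $\hat q_n$ therefore add up to at least $L^\circ(f_2(\tau u)-f_1(\tau u))-o(1)\ge c_1-o(1)$.

Consequently,
$$(1+\kappa)\max_{i=1,2}D_{F_i}(\lfloor\exp((1+\kappa)T)\rfloor)\ge2c_2-x_T-o(1).$$
For every large $T$, one of the three continuations thus satisfies $D_{F_i}(N)\ge c_2/(2+2\kappa)$ for some $N\ge\lfloor\exp T\rfloor$. Iterating as in Lemma 2 gives $F\in{\rm MDA(Gumbel)}$ with $\limsup_ND_F(N)>0$. ∎

**Proof of Theorem 3.** Let $\ell_n=L_n(e_n)$ and $S_n=\sum_{m=3}^n(\ell_m-\beta)/m$. Then
$$\mathbb I\{|e_n|>\hat r_n\}\le\ell_n\le\mathbb I\{|e_n|>\exp v_n\}.\tag{11}$$
By (2) and the Borel–Cantelli lemma, almost surely,
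$$|\hat S_n-S_n|\le2d_n\quad\text{for all large }n.\tag{12}$$

(i) Assumption **(A4)** implies $y_n\sim\log n$, so that $|e_n|\le(\log n)^3$ ultimately. Let $B_n=4g(\log n)\log\log n$, which is ultimately non-decreasing and tends to infinity. If $n$ is large and $S_n\ge B_n$, then (12) gives $v_n\ge3\log\log n$. In that case $\ell_n=0$ and $S_n<S_{n-1}$. Hence $S_n\le\max(S_{n-1},B_n)$ for all large $n$, and $S_N\le B_N$ ultimately. The result follows from (11).

(ii) By [5, Theorem 1.8.2], $R$ is equivalent to a positive $C^1$ function $R_1$ such that $tR_1'(t)/R_1(t)$ is bounded. Fix $\varepsilon\in(0,1)$ and put
$$r_n^\pm=(1\pm\varepsilon)R_1(\log n),\qquad u_n^\pm=g(\log n)\log r_n^\pm,\qquad D_n^\pm=S_n-u_n^\pm.$$
The derivative of $g(t)\log((1\pm\varepsilon)R_1(t))$ is $O(g(t)\log t/t)=o(1)$. Hence $u_n^\pm-u_{n-1}^\pm=o(1/n)$. Moreover $\lambda_nr_n\to\infty$, so that $r_n^-+1/\lambda_n\le r_n\le r_n^+$ ultimately. Let $I_n=\mathbb I\{|e_n|>r_n\}$.

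Suppose first that $EI_m\le\beta-2\kappa$ ultimately, for some $\kappa>0$. There is an almost surely finite $\nu$ such that the following holds for $m>\nu$. If $D_m^+\ge2d_m$, then $\exp v_m\ge r_m^+$ by (12), hence $\ell_m\le I_m$ by (11), and therefore
$$D_m^+-D_{m-1}^+\le(I_m-EI_m-\kappa)/m.$$
For $n>\nu$, sum these inequalities after the last $m\in(\nu,n]$ with $D_m^+<2d_m$, or after $\nu$ if there is none. With $M_n$ as in Lemma 3, this gives
$$D_n^+\le\max(2d_n,D_\nu^+)+M_n\le2d_n+O_P(1).$$
Thus $v_n-\log r_n^+\le(4d_n+O_P(1))/g(\log n)=o_P(1)$.

Suppose next that $EI_m\ge\beta+2\kappa$ ultimately. If $m$ is large and $D_m^-\le-2d_m$, then $\exp v_m\le r_m^-$. Hence $\hat r_m\le r_m$, $\ell_m\ge I_m$ and
$$D_m^--D_{m-1}^-\ge(I_m-EI_m+\kappa)/m.$$
The same summation gives $D_n^-\ge-2d_n-O_P(1)$, and so $v_n\ge\log r_n^--o_P(1)$. Both claims follow, since $\varepsilon$ is arbitrary and $1/\lambda_n=o(r_n)$.

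(iii) Apply (ii) to $z'r_n$, where $z'$ runs through continuity points of the limit law on either side of $z$. The statement on coverage follows from Slutsky's lemma. ∎

**Proof of Theorem 4.** (i) We may assume $\tau>1$. Use Lemma 2 with $\psi_0(s)=\log s$, so that $\mathcal G\subset\mathcal E$. Let $G\in\mathcal G$ and $0<\varepsilon<\tau-1$. Choose $K>0$ such that, under $G$, $P(U_n\ge\exp(K)q(p_n))\le\varepsilon$ for large $n$. Let $f$ be a step equal to $K$ on $[1+\varepsilon,\infty)$, and add $f(\cdot/T)$ to $\psi_G$.

Suppose that $\log n/T\to u\in((1+\varepsilon)/\tau,1)$. The sample is then unchanged with probability tending to one, by (7), while $q(p_n)$ is multiplied by $\exp K$. The average coverage probability at $N=\lfloor\exp T\rfloor$ is therefore at most $(1+\varepsilon)/\tau+\varepsilon+o(1)$. Iterate with $\varepsilon\to0$ and apply Lemma 2.

(ii) Take $\lambda_n=1/\varepsilon$ and $G_m(u)=\min(1,(u-\log U_m)_+/\varepsilon)$. Call $n$ *accepted* if
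$$\sum_{m\in V_n}\frac{G_m(\log Q_n(p_m))}m\le\frac{\varepsilon\log n}\tau.$$
Put $U_n'=\exp(\varepsilon)U_n$ if $n$ is accepted, and $U_n'=\max(\exp(\varepsilon)U_n,\exp((\log n)^2))$ otherwise. By **(A2)**, $q(p_n)\le U_n'$ for all large $n$ which are not accepted. Moreover,
$$\mathbb I\{q(p_m)>U_m'\}\le G_m(\log q(p_m))\le\mathbb I\{q(p_m)>U_m\}.\tag{13}$$
By (1), replacing $Q_n$ by $q$ in the acceptance test changes the sum by $O(\log\log n)$ almost surely. Also, $\sum_{m\in V_n}1/m\sim(\log n)/\tau$.

Let $n$ be the last accepted index up to $N$. It exists because $V_3$ is empty. Counting the covered indices in $V_n$ and in $(n,N]$ gives
$$\sum_{m=3}^N\frac{\mathbb I\{q(p_m)\le U_m'\}}m\ge\frac{1-\varepsilon}\tau\log n+\log\frac Nn-o(\log N)\ge\Big(\frac{1-\varepsilon}\tau-o(1)\Big)\log N.$$
Finally, if $\operatorname{Av}_N(\mathbb I\{q(p_n)>U_n\})\to0$, the second inequality in (13) shows that all large $n$ are accepted. ∎

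**Proof of Theorem 5.** (i) For each integer $i\ge\mathcal H(3)$, let $N_i$ be the largest $N$ with $\mathcal H(N)\le i$. Take a list of at most $\exp i$ sequences for $N_i$. Extend each of them by zero, use its exponential as a candidate, and give it mass $\exp(-2i)$. The total mass is less than one, so normalizing can only increase these masses.

Use the selected estimator with $L_n(u)=\min(1,(|u|/r_n-1)_+)$ and $\eta_n=1/(4d_n)$. Given $F\in\mathcal F$ and $N$, let $i=\lceil\mathcal H(N)\rceil\le2\mathcal H(N)$. Some candidate $j$ in the $i$th list has zero loss up to $N$, and $\log(1/\pi_j)\le4\mathcal H(N)$. The result follows from (5), since $L_n(u)=1$ for $|u|>2r_n$ and $16\,\mathrm e<44$.

(ii) Apply Lemma 1 with $\rho=5r_{\lceil\sqrt N\rceil}$. Let the first $K=\min(B,\lfloor H\rfloor)$ coordinates of $\sigma$ be uniform, and set the others to zero. If $i\le K$ and $\omega_i(n)=1$, changing $\sigma_i$ moves $\log q(p_n)$ by more than $4r_n$. By Lemma 1(c), the probability of $|e_n|>2r_n$, averaged over $\sigma$, is then at least $(1-4T^{-3/4})/2\ge1/3$. By Lemma 1(b), the expected average is at least $Kh/(36T)$. Since $B\ge T/h$, the result follows. ∎

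## Appendix: Auxiliary results

The first lemma places independent binary choices along the tail. Each of them affects the target before it affects the data.

**Lemma 1** *Suppose **(A1)** holds and $p_n\le1/(n\log n)$ ultimately. Let $N$ be large, $T=\log N$, $h=\min(h_N,T)$ and $0<\rho\le5$. There exist an integer $B\ge T/h$, sequences $\omega_1,\dots,\omega_B$ with values in $[0,1]$ and disjoint supports in $(\sqrt N,N]$, and distributions $F_\sigma\in{\rm MDA(Gumbel)}$, $\sigma\in\{0,1\}^B$, satisfying **(A2)** with $\Gamma=1$, such that:*

(a) *$\log q_\sigma(p_n)=\log q_0(p_n)+\rho\sum_i\sigma_i\omega_i(n)$ for all $n$.*

(b) *$\sum_{n:\,\omega_i(n)=1}1/n\ge h/12$ for all $i$.*

(c) *If $\omega_i(n)>0$, changing $\sigma_i$ changes the law of $(X_1,\dots,X_n)$ by at most $4T^{-3/4}$ in total variation.*

**Proof.** Note that $h\ge\log(T/2)$. Put $w=h/4$ and $B=\lfloor2T/h\rfloor$. For $0\le i\le B$, let $n_i=\lceil\sqrt N\exp(iw)\rceil\le N$ and $a_i=y_{n_i}$. Then $a_i-a_{i-1}\ge\log(n_i/n_{i-1})=w+o(1)$.

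Let $\chi_i^-$ and $\chi_i^+$ be smooth non-decreasing functions which rise from $0$ to $1$ on $[a_{i-1},a_{i-1}+w/4]$ and on $[a_i-w/4,a_i]$ respectively, and are constant elsewhere. Define $F_\sigma$ by
$$\psi_\sigma(s)=\log s+\rho\sum_{i=1}^B\{\sigma_i\chi_i^-(s)+(1-\sigma_i)\chi_i^+(s)\}.$$
This function is increasing, and $F_\sigma$ has an ultimately exponential tail. Since $a_{i-1}\ge iw$, we have $0\le\psi_\sigma(s)\le\log s+5s/w\le s$ for $s\ge1$.

Property (a) holds with $\omega_i(n)=(\chi_i^--\chi_i^+)(y_n)$, which vanishes unless $n_{i-1}<n<n_i$. It equals one when $\log(n/n_{i-1})$ and $\log(n_i/n)$ are both at least $w/4$. These $n$ have total weight $w/2+o(1)\ge h/12$, which proves (b).

Finally, $\sigma_i$ has no effect on $\psi_\sigma$ below $a_{i-1}$. By (7), the distance in (c) is at most
$$n_ip_{n_{i-1}}\le2\exp(w-h)\le4T^{-3/4}.\qquad∎$$

The second lemma merges infinitely many tail modifications into a single distribution. A *step* is a non-decreasing $C^2$ function on $[0,\infty)$ which vanishes on $[0,1]$ and is ultimately constant. Let $\psi_0(s)$ be either $\log s$ or $\log\log(s+\mathrm e)$. Denote by $\mathcal G$ the class of distributions for which $\psi-\psi_0$ is a finite sum of rescaled steps $f(\cdot/T)$.

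**Lemma 2** *Start from $G_0$ given by $\psi_0$. At stage $i\ge1$, fix a finite set of steps, then choose $T_i$, then choose a step $f_i$ in this set and an integer $N_i$. Put $\psi_{G_i}=\psi_{G_{i-1}}+f_i(\cdot/T_i)$. If each $T_i$ is large enough given the earlier choices, then $\psi=\psi_0+\sum_if_i(\cdot/T_i)$ defines a distribution $F\in{\rm MDA(Gumbel)}$ with $F(0)=0$. Moreover, $F$ and $G_i$ have the same quantiles $q(p_n)$ for $n\le N_i$, and their $N_i$-samples are within $1/i$ in total variation.*

**Proof.** By (7), the last assertion holds as soon as $T_l>\max(y_{N_i},\log(iN_i))$ for all $l>i$.

We may also make the supports of the functions $f_i'(\cdot/T_i)$ disjoint. On the $i$th support, the first two derivatives of $f_i(\cdot/T_i)$ are $O(T_i^{-1})$ and $O(T_i^{-2})$, while $1/\psi'\le1/\psi_0'=O(T_i\log T_i)$. The constants depend only on the finite set fixed before $T_i$. Besides, $\psi_0'$ and $\psi_0''/\psi_0'$ tend to zero. Large enough $T_i$ therefore ensure that
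$$\psi'(s)+\psi''(s)/\psi'(s)\to0\quad\text{as }s\to\infty.$$
For the tail quantile function $U(t)=\exp\psi(\log t)$, this means that $tU''(t)/U'(t)\to-1$. Hence $F\in{\rm MDA(Gumbel)}$, by von Mises' condition [10, Corollary 1.1.10]. ∎

The last lemma controls the fluctuations of symmetric statistics along nested samples. The correlation bound on which it rests is classical, see for instance [13].

**Lemma 3** *Let $I_m\in[0,1]$ be a symmetric function of $X_1,\dots,X_m$ for each $m$, and let $\kappa>0$. Then*
$$M_n:=\max_{2\le l\le n}\Big\{\Big|\sum_{l<m\le n}\frac{I_m-EI_m}m\Big|-\kappa\sum_{l<m\le n}\frac1m\Big\}=O_P(1).$$

**Proof.** Let $m\le m'$. Hoeffding's decomposition of $I_{m'}$ provides numbers $s_i\ge0$ such that
$$\operatorname{Var}E(I_{m'}\mid X_1,\dots,X_m)=\sum_{i\ge1}\binom mis_i\le\frac m{m'}\sum_{i\ge1}\binom{m'}is_i=\frac m{m'}\operatorname{Var}I_{m'}.$$
Thus $|\operatorname{Cov}(I_m,I_{m'})|\le\sqrt{m/m'}$. Write $Y_l$ for the centered sum in the statement and $w_l=\sum_{l<m\le n}1/m$. Since $\sum_{m\le m'}(mm')^{-1/2}\le2$, we get $\operatorname{Var}Y_l\le4w_l$.

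Let $l_i$ be the smallest $l\ge2$ with $w_l\le i^2$. By Chebyshev's inequality, $|Y_{l_i}|\le\kappa i^2/2$ for all $i\ge i_0$, outside an event of probability at most $16\kappa^{-2}\sum_{i\ge i_0}i^{-2}$. We work outside this event.

If $i^2\le w_l<(i+1)^2$ with $i\ge i_0$, then $|Y_l-Y_{l_i}|\le2i+2$, so that
$$|Y_l|-\kappa w_l\le2i+2-\kappa i^2/2.$$
The right-hand side is bounded above uniformly in $i$. If $w_l<i_0^2$, then $|Y_l|\le i_0^2$. None of these bounds depends on $n$, and the exceptional probability tends to zero as $i_0\to\infty$. ∎
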